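# Memory across level changes in QBD-RAP approximations of fluid queues: a square-root threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bean and Lewis approximate a bounded fluid queue by a quasi-birth-and-death process with rational arrival process components (QBD-RAP) whose orbit is reset at every change of level. We ask how much of the orbit ought to survive such a change. We keep their block structure, with $K$ intervals and orbits of dimension $p$, but let the level-change matrix have rank $r$ and let the closing operator reach into the neighbouring intervals. We assume regulated boundaries and non-zero rates, and measure the error on Lipschitz functions over a fixed time horizon. For large $K$, every such scheme has error at least of order $1/(Kp)$. When $p$ and $r$ grow as powers of $K$, this rate is attainable up to a factor $K^{o(1)}$ if and only if $r\ge K^{1/2-o(1)}$. Resetting forces an error of order at least $\min\{1/K,\,1/(\sqrt K\,p)\}$. The upper bound comes from a RAP that changes level at deliberately imprecise times and remembers the discrepancy. The lower bound comes from a Brascamp–Lieb inequality whose constant we compute.

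Keywords: fluid queue, rational arrival process, rate of convergence, low rank, Brascamp–Lieb inequality.

## 1 Introduction

The level $X(t)$ of a fluid queue moves with a velocity $c_{\varphi(t)}$ selected by a finite Markov chain $\varphi(t)$. Some applications, such as fluid-fluid queues, call for a finite-dimensional approximation that follows the level and returns genuine probabilities.

Bean and O'Reilly [9] obtain one by discretising the level, which gives a QBD. Bean and Lewis [7] divide the range into $K$ intervals and time the crossing of each with a matrix exponential distribution of order $p$. They prove that the resulting QBD-RAP converges weakly, without giving a rate. Its advantage lies in the crossing time. At mean one, a phase-type distribution has variance at least $1/p$ [1], whereas matrix exponential distributions reach $O(p^{-2})$. This was found numerically in [12] and proved by Battagliola and Peralta [6].

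In the scheme of [7] the level-change matrix has rank one. The orbit forgets everything when it enters an interval, so the errors of successive crossings are independent and accumulate. Nothing in the definition of a QBD-RAP [8] requires this. We call the rank $r$ of the level-change matrix the *memory* of the scheme, and ask how much memory is needed to make full use of the $Kp$ coordinates in each phase.

The paper has three contributions. They concern the error $\mathcal E$ on Lipschitz functions over a fixed horizon, for the queues and schemes defined in Section 2. The lower bounds assume that $K$ exceeds a constant.

1. If $C\log^8(Kp)\le r\le p$, there is a scheme with
$$\mathcal E\le \frac{C\log^{14}(Kp)}{Kp}\Big(1+\frac{\sqrt K}{r}\Big).$$
Its closing operator may place mass in the two neighbouring intervals.
2. Every scheme has $\mathcal E\ge c/(Kp)$, and coming within a factor $K^{o(1)}$ of this requires $r\ge K^{1/2-o(1)}$. If $r=1$, then $\mathcal E\ge c\min\{1/K,1/(\sqrt Kp)\}$.
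3. If the closing operator is confined to the current interval, as in [7], then $Kp\,\mathcal E\ge c\min\{p,K^{1/8}\}/\log^2(Kp)$, whatever the memory.

For example, take $p=\lceil\sqrt K\rceil$. Every resetting scheme has error at least $c/K$, however its matrix exponential distribution is chosen. Ours has error $K^{-3/2}$ up to logarithms.

Several ideas come from elsewhere. Trigonometric polynomials with logarithmic damping are used in [6]. The ideal process behind our construction is a slowly drifting version of pre-scheduled random arrivals [11]. That weakly informative outputs need disturb an internal phase very little is the mechanism of the laser model in [4], and correlated ticks improve quantum clocks in [13]. In quantum models positivity is automatic, but the state is a matrix. Here the dimension must be almost linear in the resolution, and positivity is the main difficulty. For a single tick, Yang and Renner [15] bound precision by the information that a finite-dimensional state can carry. Our lower bound extends this idea to many dependent events. Brascamp–Lieb inequalities are applied to sums of dependent variables in [2].

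Section 2 defines the class of schemes. Section 3 constructs a RAP with memory, and Section 4 adds the closing operator and the changes of direction. Section 5 proves the error bounds and Section 6 concludes. Two analytic estimates are proved in the appendices.

## 2 Preliminaries

### 2.1 Fluid queues

Let $\varphi$ have generator $\mathbf T$ on a finite set $\mathcal P\cup\mathcal N$, with $c_i>0$ on $\mathcal P$ and $c_i<0$ on $\mathcal N$. The level moves in $[0,b]$ at rate $c_{\varphi(t)}$, and waits at a boundary until the rate changes sign. Put $\Delta=b/K$ with $K\ge2$, and $y_k=(k-1)\Delta$. Fix a horizon $t_*>0$. The constants $c,C>0$ depend only on the queue and $t_*$, and may change from line to line.

### 2.2 Rational arrival processes

A RAP $(\mathbf a,\mathbf S,\mathbf U)$ is a non-explosive counting process $N(t)$ whose first $k$ inter-event times have joint density $\mathbf a e^{\mathbf St_1}\mathbf U\cdots e^{\mathbf St_k}\mathbf U\mathbf e$ for every $k$ [3]. Here $\mathbf e$ is a column of ones and $\mathbf U\mathbf e=-\mathbf S\mathbf e=:\mathbf s$. The orbit $\mathbf A(t)$ is the corresponding row vector at time $t$, normalised so that $\mathbf A(t)\mathbf e=1$. Given the history up to a stopping time, the law of the future is linear in the orbit. We use this through the following form of Auerbach's lemma.

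**Lemma 2.1.** *If a family of probability measures spans a space of dimension at most $p$, there is a probability measure $\nu$ such that every member is at most $p\nu$.*

*Proof.* The closure of the family in its span is compact and consists of probability measures. Choose from it a basis with the largest absolute determinant. By Cramer's rule, every member has coefficients in $[-1,1]$ in this basis. Let $\nu$ be the average of the basis. ∎

### 2.3 QBD-RAP schemes

A *scheme of order $p$* has levels $0,\dots,K+1$ and is specified by $p\times p$ matrices $\mathbf S,\mathbf U,\mathbf D_{k,\pm}$ and a row vector $\boldsymbol\alpha$, with $\mathbf D_{k,\pm}\mathbf e=\mathbf e$. From level $k\in\{1,\dots,K\}$ and phase $i\in\mathcal P$, the generator has the following blocks.

| Destination | Block |
|---|---|
| level $k$, phase $i$ | $c_i\mathbf S+T_{ii}\mathbf I$ |
| level $k$, phase $j\in\mathcal P\setminus\{i\}$ | $T_{ij}\mathbf I$ |
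| level $k$, phase $j\in\mathcal N$ | $T_{ij}\mathbf D_{k,+}$ |
| level $k+1$, phase $i$ | $c_i\mathbf U$, or $c_i\mathbf s$ if $k=K$ |

Level $K+1$ has one state for each phase in $\mathcal P$. It has sub-generator $\mathbf T_{\mathcal{PP}}$ and returns to level $K$ through $\mathbf T_{\mathcal{PN}}\otimes\boldsymbol\alpha$. The phases in $\mathcal N$ and level $0$ are the mirror image. The scheme starts in the level corresponding to $(X(0),\varphi(0))$, with an initial vector that may depend on this state.

We require a convex set $\mathcal A$, containing $\boldsymbol\alpha$ and the initial vectors, whose cone is preserved by $e^{\mathbf St}$, $\mathbf U$ and $\mathbf D_{k,\pm}$, and such that $(\mathbf a,\mathbf S,\mathbf U)$ is a RAP for each $\mathbf a\in\mathcal A$. Phase changes occur at the rates $T_{ij}$ whatever the orbit, so the scheme and the queue can be driven by the same $\varphi$.

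A *closing operator* is a column $\mathbf V(dy)$ of signed measures on $[-1,2]$ such that $\mathbf a\mathbf V$ is a probability measure for every $\mathbf a\in\mathcal A$. At time $t$ in level $k$, draw $Y(t)$ from $\mathbf A(t)\mathbf V$. The estimate $\hat X(t)$ is the point of $[0,b]$ nearest to $y_k+\Delta Y(t)$ in $\mathcal P$, and to $y_{k+1}-\Delta Y(t)$ in $\mathcal N$. In the boundary levels it is $0$ or $b$. The closing operator is *confined* if it is supported on $[0,1]$.

The memory is $r=\operatorname{rank}\mathbf U$, and the error is
$$\mathcal E=\sup\big|\mathbb E f(\hat X(t),\varphi(t))-\mathbb Ef(X(t),\varphi(t))\big|.$$
The supremum is over $t\le t_*$, initial states, and functions $f$ that are 1-Lipschitz in $x$. The scheme of [7] has $\mathbf U=\mathbf s\boldsymbol\alpha$ and a confined closing operator.

## 3 QBD-RAP approximation with memory

### 3.1 Construction

We first construct a RAP for motion at unit speed through intervals of unit length. It imitates a particle that changes level on reaching a Gaussian threshold of spread $\sigma$, while its position is known to the finer accuracy $\sqrt v$.

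Let $Q$ exceed a sufficiently large absolute constant, put $\ell=\log Q$, and suppose that
$$Q^{-1}\le\sqrt v\le\sigma/2,\qquad \sigma\le\ell^{-2}.\tag{1}$$
Define
$$m=\lceil\ell^2\rceil,\quad \Omega=\frac{16m^2\ell}{\sqrt v},\quad d=\frac{v^2}{v+\sigma^2},\quad q=\frac{2v}{\sigma^2},\quad\kappa=1-Q^{-3}.$$
Then $Q^{-2}\le q\le1/2$. A quantity is *negligible*, written $O(Q^{-\infty})$, if it is $O(Q^{-A})$ for every $A$, uniformly under (1).

Orbits will be functions on $\mathbb T=\mathbb R/4\mathbb Z$, with operators written on the left, and $\|\cdot\|$ is the norm of $L^2(\mathbb T)$. For a function $u$ on $\mathbb R$ write $u^\circ(x)=\sum_ju(x+4j)$. Let $\gamma_t$ be the $N(0,t)$ density, and put $\Psi(x)=\int_x^\infty\gamma_{\sigma^2}$.

Let $\mathcal T$ be the space of real trigonometric polynomials on $\mathbb T$ with frequencies $|\xi|\le2\Omega$, and let $\Pi$ be the orthogonal projection onto it. Its dimension is at most $3\Omega\le Q^2$.

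#### 3.1.1 Between changes of level

Put
$$h=(e^{\ell x}\Psi)^\circ,\qquad\omega=(e^{\ell x}\gamma_{\sigma^2})^\circ=\ell h-h',\qquad e(f)=\int_{\mathbb T}hf,\qquad s(f)=\int_{\mathbb T}\omega f.$$
Then $1\le s(1)\le2$ and $e(1)=s(1)/\ell\le1$. Define $Sf=-f'-\ell f$. Thus $e^{tS}f=e^{-\ell t}f(\cdot-t)$ and $e(Sf)=-s(f)$. In a suitable basis of $\mathcal T$, the functional $e$ is the column of ones.

#### 3.1.2 On a change of level

Let $w=\gamma_{\sigma^2}^\circ$, and let $G_t$ be convolution with $e^{-\ell x}\gamma_t(x)=e^{\ell^2t/2}\gamma_t(x+\ell t)$. The ideal level change is the positive operator
$$\mathcal U=(1-q)J+qG_vJ,\qquad Jf=Q\,\big(G_d(wf)\big)(\cdot+1).$$
It describes a particle that meets its threshold, is moved back by one, and receives a displacement
$$\zeta\sim(1-q)N(0,d)+qN(0,d+v),\qquad \mathbb E\zeta^2\le3v^2/\sigma^2.\tag{2}$$
This variance is much smaller than $v$ when $\sigma\gg\sqrt v$, which is the source of the gain.

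We now reduce $\mathcal U$ to finite rank. Let $H$ be the Fourier multiplier $\exp(-(\xi/\Omega)^{2m})$. For $f\in\mathcal T$, define $\tilde Uf$ as $\Pi H\mathcal Uf$ with $wf$ replaced by the measure
$$\Omega^{-1}\sum_{|k|\le\Omega\sigma\ell}\gamma_{\sigma^2}(k/\Omega)f(k/\Omega)\,\delta_{k/\Omega}.$$
Since $\sigma\Omega\ge\ell$, Poisson summation and the Gaussian tail bound show that this quadrature integrates $\gamma_{\sigma^2}(x)e^{i\xi x}$ with negligible error for $|\xi|\le4\Omega$. The multiplier $H$ is negligible beyond $2\Omega$. Hence
$$\|\tilde Uf-H\mathcal Uf\|=O(Q^{-\infty})\|f\|,\qquad f\in\mathcal T.\tag{3}$$
Finally, we restore conservation of mass by adding a constant function:
$$Uf=\kappa\tilde Uf+\beta(f),\qquad\beta(f)=\frac{s(f)-\kappa\,e(\tilde Uf)}{e(1)}.$$
Then $e(Uf)=s(f)$ and $\operatorname{rank}U\le2\Omega\sigma\ell+2$.

### 3.2 Positivity

The operator $H$ is not positive, and a RAP needs a non-negative density along every sequence of events, however unlikely. We obtain this from an invariant set.

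Let $\mathcal K_t$ be the cone of convolutions of $\gamma_t^\circ$ with finite positive measures on $\mathbb T$. Call $f\in\mathcal T$ *admissible*, with *guide* $g$, if
$$g\in\mathcal K_v,\qquad g\ge Q^{-5}\int_{\mathbb T} g>0,\qquad\|f/g-1\|\le Q^{-10}.$$
Clearly $e^{tS}$ preserves admissibility.

**Lemma 3.1.** *If $f$ is admissible with guide $g$, then $|f-g|\le Q^{-3}g$. Moreover, $Uf$ is admissible with a guide $g^+\ge\kappa^2\,\mathcal Ug$.*

*Proof.* Since $\sup g\le Q\int g$, we have $\|f-g\|\le Q^{-4}\min g$. Write $f-g=\Pi(f-g)+(\Pi g-g)$. The first term is at most $\frac Q2\|f-g\|$ in modulus, by the bound on $\dim\mathcal T$. The second is a negligible multiple of $g$ by Lemma A.1(iii). This proves the first claim. It also gives $s(f)\ge\frac12Q^{-5}\int g$, so a negligible multiple of $\|f\|$ is a negligible multiple of $s(f)$.

Next we bound $\beta(f)$. A change of variables gives
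$$e(\mathcal Uf)=\int_{\mathbb T} fw\phi,\qquad\phi=\big(e^{\ell x}\,\mathbb E\Psi(x-1+\zeta)\big)^\circ.$$
For $|x|\le1/2$ we have $\phi=e^{\ell x}(1+O(Q^{-4}))$, while $w$ and $\omega$ differ negligibly from $\gamma_{\sigma^2}$ and $e^{\ell x}\gamma_{\sigma^2}$. For $1/2\le|x|\le2$, the functions $w$, $w\phi$ and $\omega$ are negligible. Therefore
$$|w\phi-\omega|\le CQ^{-4}\omega+O(Q^{-\infty}),\qquad w\le Q^{1/2}\omega+O(Q^{-\infty}).\tag{4}$$
The Fourier coefficients of $h$ are $O(e^{-\sigma^2\xi^2/2})$, so $Hh-h$ is negligible. With (3) and (4), this gives $e(\tilde Uf)=(1+O(Q^{-4}))s(f)$, and hence
$$\beta(f)\ge\tfrac12Q^{-3}s(f).\tag{5}$$

Define
$$g^+=\kappa(1-q)Jg+\kappa q\,G_vJf+\beta(f).$$
All three terms lie in $\mathcal K_v$, the first by Lemma A.1(i) and the second because $f\ge0$. By (4) and (5),
$$\int g^+\le CQ\int wf+4\beta(f)\le CQ^{9/2}\beta(f),$$
so $g^+\ge Q^{-5}\int g^+$. Since $f\ge\kappa g$, we have $g^+\ge\kappa^2\mathcal Ug$. Lemma A.1(i) also gives $g^+\ge\kappa(1-q/2)Jg$.

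As $H$ fixes constants,
$$Uf-g^+=\kappa(1-q)HJ(f-g)+(Hg^+-g^+)+\kappa(\tilde Uf-H\mathcal Uf).$$
After division by $g^+$, the last two terms have negligible norm, by Lemma A.1(iii), (3) and (5). Applying parts (iii) and (ii) of that lemma to the first term gives
$$\|Uf/g^+-1\|\le e^{4^{-m}}\,\frac{1-q}{1-q/2}\Big(1+\frac q4\Big)Q^{-10}+O(Q^{-\infty})\le\Big(1-\frac q4\Big)Q^{-10}+O(Q^{-\infty}).$$
This is at most $Q^{-10}$, because $q\ge Q^{-2}$. ∎

The closed convex cone generated by the admissible functions is therefore invariant and consists of non-negative functions. On it, the event rate $s(f)/e(f)$ is at most $\sup\omega/h<\infty$, and $e(e^{tS}f)\to0$. So each member with $e(f)=1$ is the initial vector of a RAP.

### 3.3 Initial conditions

Put $\mu=3\sigma\ell$. For $x\in[-2,-\mu]$, let
$$g_x=\big(e^{-\ell y}\gamma_v(y-x)\big)^\circ+Q^{-2},\qquad f_x=\Pi g_x/e(\Pi g_x).$$
Since $\int g_x\le3Q^2$, Lemma A.1(iii) shows that $\Pi g_x$ is admissible with guide $g_x$. With $\zeta_0\sim N(0,v)$,
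$$e(g_x)=\sum_{j\in\mathbb Z}Q^{4j}\,\mathbb E\Psi(x+\zeta_0+4j)+Q^{-2}e(1),$$
so $e(\Pi g_x)\le1+3Q^{-2}$.

## 4 The closing operator

For the RAP of Section 3, close a normalised orbit $f$ by drawing $Y$ from the density $hf$ on $[-3,1)$.

**Lemma 4.1.** *Start from $f_x$, where $x\in[-2,-\mu]$, and fix $t\le Q$. On an enlarged probability space there is an event $E$ of probability $1-O(Q^{-2})$ such that*
$$\mathbb E\big[|N(t)+Y(t)-x-t|;E\big]\le C\big(\sqrt v+\sqrt t\,v/\sigma\big).$$
*On $E$, we have $Y(t)\in[x-\mu,\mu]$ if $N(t)=0$, and $Y(t)\in[-1-\mu,\mu]$ otherwise.*

*Proof.* Take independent variables $\chi_k\sim N(0,\sigma^2)$, $\zeta_0\sim N(0,v)$, and $\zeta_1,\zeta_2,\dots$ distributed as in (2). A particle starts at $x+\zeta_0$ and moves at unit speed. Its $k$th jump occurs when it reaches $\chi_k$, and takes it to $\chi_k-1+\zeta_k$.

Restrict to the event that $|\chi_k|,|\zeta_k|\le\sigma\ell$ for all $k\le2Q+2$. Its complement has negligible probability. On this event, the jumps are at least $1/2$ apart and the position lies in the stated ranges. If there have been $k\le2t+1$ jumps by time $t$, then $k$ plus the position equals $x+t+\zeta_0+\dots+\zeta_k$. Doob's inequality and (2) give the required error bound for the particle.

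On the same event, the joint density of jumps at $t_1<\dots<t_k$ and position $y$ at time $t$ is at most $\Psi(y)\pi(y)$. Here $\pi$ starts as $\gamma_v(\cdot-x)$ and is translated between jumps. At each jump it is multiplied by $\gamma_{\sigma^2}$, convolved with the law of $\zeta$ and moved back by one.

Put $\bar\pi=(e^{-\ell y}\pi)^\circ$. Between jumps $\bar\pi$ evolves by $e^{tS}$, and a jump replaces it by a function not exceeding $\mathcal U\bar\pi$. Also $\Psi\pi\le h\bar\pi$. The corresponding density for the RAP is
$$h\cdot\big(e^{(t-t_k)S}U\cdots Ue^{t_1S}f_x\big),$$
and by Lemma 3.1 this is at least $\kappa^{2k+1}(1+3Q^{-2})^{-1}h\bar\pi$. Thus the law of the RAP dominates $1-O(Q^{-2})$ times the restricted law of the particle. Couple the two accordingly. ∎

### 4.1 On a change of direction

As in [7], we reverse direction by sampling a position and restarting from its mirror image. Lemma 4.1 needs the restart to be at least $\mu$ before the mean threshold, so we use several copies of the RAP with slightly different thresholds.

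Let $\mathbf S$ and $\mathbf U$ be direct sums of $M=2\lceil\ell\rceil+1$ copies of $S$ and $U$, and assume that $M\mu\le1/2$. In copy $j$, the closing operator $\mathbf V$ returns $1+j\mu+Y$, projected onto $[-1,2]$.

Put $I_j=[-j\mu,1+j\mu]$. For $y\in I_{M-1}$, take the least $j\ge1$ with $y\in I_{j-1}$, and let $\mathbf a(y)$ be $f_{y-1-j\mu}$ in copy $j$. Note that $y-1-j\mu\in[-2,-\mu]$. For other $y$, put $\mathbf a(y)=\mathbf a(0)$.

A queue that starts at distance $\Delta y$ into an interval, measured in its direction of travel, is given the initial vector $\mathbf a(y)$. Set
$$\boldsymbol\alpha=\mathbf a(0),\qquad\mathbf D_{k,\pm}=\int\mathbf V(dy)\,\mathbf a\big(1-[y]_{k,\pm}\big),$$
where $[y]_{k,\pm}$ is the value nearest to $y$ that represents a point of $[0,b]$ in level $k$ and direction $\pm$. Then $\mathbf D_{k,\pm}\mathbf e=\mathbf e$. The direct sum of the cones in Section 3.2 is invariant, so this defines a scheme.

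## 5 Distributional results

### 5.1 The upper bound

**Theorem 5.1 (Accuracy with memory).** *If $C\log^8(Kp)\le r\le p$, there is a scheme of order at most $p$ and memory at most $r$ such that, for every initial state and $t\le t_*$,*
$$\mathbb E|\hat X(t)-X(t)|\le\frac{C\log^{14}(Kp)}{Kp}\Big(1+\frac{\sqrt K}r\Big).$$
*In particular, $\mathcal E$ satisfies the same bound.*

*Proof.* Take
$$Q=Kp,\qquad\sqrt v=\frac{144m^2\ell^2}p,\qquad\sigma=\frac r{20p\ell^2},$$
so that $\Omega=p/(9\ell)$. If the constant in the hypothesis is large, then $Q$ is large, (1) holds, $M\le3\ell$ and $M\mu\le1/2$. The order is at most $3M\Omega\le p$. The memory is at most $M(2\Omega\sigma\ell+2)\le r$.

Measure length in units of $\Delta$ and condition on the path of $\varphi$. Split $[0,t]$ into runs on which $c_\varphi$ has constant sign. The integral of $|c_\varphi|$ over a run is at most $CK\le Q$. By linearity, we may regard each reversal as drawing $y$ from the closing operator and restarting from $\mathbf a(1-[y]_{k,\pm})$.

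Apply Lemma 4.1 to each run. On the event $E$, a run in copy $j$ ends with $y\in I_{j+1}$. This interval is symmetric about $1/2$, so the next run needs a copy with index at most $j+2$. The $M$ copies therefore suffice for $\lceil\ell\rceil$ reversals, and further reversals have negligible probability.

Suppose that a run enters a boundary level, and let the RAP continue beyond it. On $E$ we have $1+j\mu+Y\ge0$, so the continued estimate lies at or beyond that boundary. Hence, on $E$, the estimate at the end of any run is the projection onto $[0,K]$ of the estimate from the unbounded RAP.

The true motion over a run is a translation followed by the same projection, so it is 1-Lipschitz. The errors of successive runs therefore at most add. Each run contributes at most $C(\sqrt v+\sqrt K\,v/\sigma)$ on $E$, and at most $CKQ^{-2}\le C\sqrt v$ from the failure of $E$. The expected number of runs is bounded. Finally, $\sqrt v\le C\ell^6/p$ and $v/\sigma\le C\ell^{14}/(pr)$. Multiplying by $\Delta$ gives the result. ∎

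### 5.2 Lower bounds

Consider any scheme of order at most $p$ and memory at most $r$. By symmetry we may start at $X(0)=0$ in a phase $i\in\mathcal P$. Choose units in which $\Delta=c_i=1$, and let $\epsilon=K\mathcal E/b$ be the error in these units, with $b$ and $\mathcal E$ keeping their original values. If the error were zero, any small $\epsilon>0$ could be used below.

Let $N$ be the RAP that the scheme follows until the phase changes or the boundary is reached. Let $Y(t)$ be its closing value, and put $W(t)=t-N(t)-Y(t)$.

For $0<\eta\le1/24$, put $\delta=\epsilon/\eta$ and $\bar t=c_1\eta K$. The constant $c_1\le1/2$ is chosen so that $\bar t$ is within the horizon, and a phase change before $\bar t$ has probability at most $\eta$. The test function $\min\{|x-t|,\delta\}$ gives $\mathbb P(|\hat X(t)-t|\ge\delta)\le2\eta$ for $t\le\bar t$. If also $t\ge\delta$, an estimate within $\delta$ of $t$ is not a boundary point. Hence
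$$\mathbb P(|W(t)|\ge\delta)\le3\eta,\qquad\delta\le t\le\bar t.\tag{6}$$

We split $W$ into increments by inspecting the RAP at the points of an independent Poisson process of rate $\lambda=1/(4u)$, where $u=2\delta+3$. Let $\tau_0'=0$. Let $\tau_j$ be the first inspection after $\tau_{j-1}'$, and $\tau_j'$ the first event of $N$ after $\tau_j$. Define
$$E_n=\{\tau_n\le\bar t,\ |W(\tau_n)|<\delta\}.$$

**Lemma 5.2.** *If $\lambda\bar t\ge4$, then $\mathbb P(E_n)\ge1/48$ for some $n\ge\lambda\bar t/8$.*

*Proof.* Consider an inspection at $t\in[2u,\bar t]$. By (6), with probability at least $1/2$ we have $|W(t)|<\delta$, $|W(t-u)|<\delta$, and no inspection in $(t-u,t)$. Closing values differ by at most 3, so then $N(t)>N(t-u)$ and $t$ is one of the $\tau_j$. Integrating over $t$ gives $\sum_n\mathbb P(E_n)\ge\lambda\bar t/4$.

The indices $n<\lambda\bar t/8$ contribute at most $\lambda\bar t/8$. If $P$ is Poisson with mean $\lambda\bar t$, the indices $n>2\lambda\bar t$ contribute at most
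$$\mathbb E(P-2\lambda\bar t+1)^+\le\frac{\operatorname{Var}P}{4(\lambda\bar t-1)}\le\frac13.$$
The remaining indices, at most $2\lambda\bar t$ in number, contribute at least $\lambda\bar t/24$. ∎

Fix such an $n$, and define
$$Z_j=\tau_j'-\tau_{j-1}'-\big(N(\tau_j')-N(\tau_{j-1}')\big)\quad(j<n),\qquad Z_n=W(\tau_n)-\sum_{j<n}Z_j.$$

**Lemma 5.3.** *The vector $Z$ has a density $f$. Write $f_j$ for the density of its first $j$ coordinates. For $j=1,\dots,n$, there are sub-probability densities $g_j,\tilde g_j$ such that, almost everywhere,*
$$f(z)\le r\,f_j(z_{\le j})\,g_j(z_{>j}),\qquad f(z)\le2p\,f_{j-1}(z_{<j})\,\tilde g_j(z_{>j}).\tag{7}$$
*A function of no variables is taken to be one.*

*Proof.* Write $Z_j=Z_j'+Z_j''$, where $Z_j'=\tau_j-\tau_{j-1}'-(N(\tau_j)-N(\tau_{j-1}'))$. Given the history up to $\tau_{j-1}'$, the variable $Z_j'$ is an exponential variable minus an integer. Its density is therefore at most $\lambda/(1-e^{-\lambda})\le2$.

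Given the history up to $\tau_j$, the law of $(Z_j'',Z_{>j})$ is linear in $\mathbf A(\tau_j)$. By Lemma 2.1 it is at most $p$ times a fixed probability measure. Integrating out $Z_j''$ gives
$$\operatorname{Law}(Z)\le2p\operatorname{Law}(Z_{<j})\otimes dz_j\otimes\nu_j$$
for a probability measure $\nu_j$. By induction on $j$, each $Z_{\le j}$ has a density. Taking the absolutely continuous part of $\nu_j$ proves the second bound.

At time $\tau_j'$ the orbit lies in the row space of $\mathbf U$, which has dimension at most $r$. Lemma 2.1 applied at that time gives the first bound for $j<n$. For $j=n$ it is trivial. ∎

**Theorem 5.4 (The cost of small memory).** *Let $K\ge C$, and put $\Lambda=Kp\,\mathcal E$ and $K_*=K/(1+K\mathcal E)$. Every scheme of order at most $p$ and memory at most $r$ satisfies*
$$r^{1-\theta}\Lambda^\theta\ge c\,K_*^{\theta(1-\theta)/2}\qquad\text{for all }\theta\in(0,1).\tag{8}$$
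*In particular, $\mathcal E\ge c/(Kp)$. If $r=1$, then $\Lambda\ge c\sqrt{K_*}$, and so $\mathcal E\ge c\min\{1/K,1/(\sqrt Kp)\}$.*

*Proof.* Take $\eta=1/24$, so that $\lambda\bar t\ge cK_*$. If $\lambda\bar t<4$, then $K_*$ is bounded. For large $K$ this forces $\Lambda\ge K\mathcal E\ge1$, and the claims are immediate.

Otherwise, Lemmas 5.2 and 5.3 and Proposition B.1 give
$$1/48\le r^{1-\theta}(4p\delta)^\theta\,n^{-\theta(1-\theta)/2},$$
which is (8). Letting $\theta\to1$ gives $\Lambda\ge c$.

If $r=1$, the $Z_j$ are independent, with densities at most $2p$. The sum of $n$ independent variables with densities at most $L$ has density at most $L\sqrt{2/n}$ [14, Theorem 1.2]. Hence $1/48\le4p\delta\sqrt{2/n}$. ∎

**Theorem 5.5 (The cost of a confined closing operator).** *Let $K\ge C$. Every scheme of order at most $p$ with a confined closing operator satisfies*
$$Kp\,\mathcal E\ge c\,\frac{\min\{p,K^{1/8}\}}{\log^2(Kp)}.$$

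*Proof.* Take $\eta=1/(24\log(Kp))$. If $\delta>1/2$, the claim is immediate. If $\eta\bar t<3$, then $K\le C\log^2(Kp)$ and the claim follows from Theorem 5.4. In the remaining case $\lambda\ge1/16$, and Lemma 5.2 applies with $n\ge\bar t/128$.

Call an index $k$ *bad* if the $k$th event occurs more than $\delta$ away from time $k$. Since $0\le Y\le1$, an index with $|W(k\pm\delta)|<\delta$ is not bad. By (6), the expected number of bad indices up to $\bar t+1$ is at most $6\eta\bar t+2\le7\eta\bar t$. So, with probability at least $1/100$, the event $E_n$ occurs and there are at most $700\eta\bar t$ such indices.

On this event, $N(\tau_n)\le\bar t+1$ and all $|Z_j|\le2\bar t$. Each bad index affects at most two increments, so all but $C\eta n$ of the increments satisfy $|Z_j|\le2\delta$. Let $B$ be the set of vectors $z$ with these two bounds on their coordinates.

Let $\psi$ be the equal mixture of the uniform densities on $[-2\delta,2\delta]$ and $[-2\bar t,2\bar t]$. On $B$, the second bound in (7) can be written as
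$$f(z)\le\frac{2p}{\psi(z_j)}\,\big[f_{j-1}(z_{<j})\psi(z_j)\big]\,\tilde g_j(z_{>j}).$$
The geometric mean of the factors $2p/\psi(z_j)$ is at most $16p\delta(\bar t/\delta)^{C\eta}$. This is at most $Cp\delta$, because $\delta\ge c/p$ by Theorem 5.4. Proposition B.1 with $\theta=1/2$ now gives $1/100\le Cp\delta\,n^{-1/8}$. Therefore $Kp\,\mathcal E\ge c\,\eta^{9/8}K^{1/8}$. ∎

### 5.3 The threshold

**Corollary 5.6 (The square-root threshold).** *Let $K\to\infty$, with $1\le r\le p$, $p=K^{a+o(1)}$ and $r=K^{a'+o(1)}$, where $a>0$. Schemes of order at most $p$ and memory at most $r$ with*
$$\mathcal E\le K^{o(1)}/(Kp)$$
*exist if and only if $a'\ge1/2$. Schemes with confined closing operators never attain this rate.*

*Proof.* Theorem 5.1 gives sufficiency. Conversely, the stated rate gives $\Lambda\le K^{o(1)}$ and $K_*=K^{1-o(1)}$. Then (8) yields $a'\ge\theta/2$ for every $\theta<1$. The last claim follows from Theorem 5.5. ∎

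## 6 Conclusion

With many intervals, concentrating the crossing time is not enough to make a QBD-RAP approximation efficient. To approach the rate $1/(Kp)$, about $\sqrt K$ coordinates of the orbit must survive each change of level, and the intervals must be allowed to overlap. These two changes suffice, and the approximation remains a stochastic process.

The bounds identify the threshold exponent, but they do not match for intermediate memories $r=K^{a'}$ with $0<a'<1/2$. We expect the factor $\sqrt K/r$ in Theorem 5.1 to be correct there, but have not proved it. The constants and logarithmic powers in the construction are large, so we make no claim about its performance at the orders used in practice.

## A Bounds for Gaussian mixtures

We use the notation of Section 3.

**Lemma A.1.** *Let $g\in\mathcal K_v$ be non-zero, and let $f$ be a smooth real function on $\mathbb T$.*

*(i) $Jg\in\mathcal K_v$ and $G_vg\ge g/\sqrt2$.*

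*(ii) $\|Jf/Jg\|\le(1+q/4)\|f/g\|$.*

*(iii) If $g\ge Q^{-5}\int g$, then $|Hg-g|+|\Pi g-g|\le O(Q^{-\infty})g$ and $\|Hf/g\|\le e^{4^{-m}}\|f/g\|$.*

*Proof.* (i) A product of Gaussian densities with variances $v$ and $\sigma^2$ is a multiple of one with variance $v-d$. So $wg\in\mathcal K_{v-d}$ and $Jg\in\mathcal K_v$. The second claim follows from
$$(G_v\gamma_v)(x)/\gamma_v(x)=2^{-1/2}e^{(x-\ell v)^2/(4v)}.$$

(ii) Common translations and scalar factors do not affect the norm of a ratio. So put $g_t=\gamma_t*(wg)$ and $u_t=(\gamma_t*(wf))/g_t$. Then $u_0=f/g$ and $\partial_tu=\frac12u''+(\log g_t)'u'$.

Since $g_t\in\mathcal K_{v-d+t}$, the function $g_t(x)e^{x^2/(2(v-d+t))}$ is a mixture of exponentials and is log-convex. Hence
$$\frac{\mathrm d}{\mathrm dt}\|u_t\|^2=-\|u_t'\|^2-\int(\log g_t)''u_t^2\le\frac{\|u_t\|^2}{v-d+t}.$$
Integrating over $[0,d]$ gives $\|u_d\|^2\le(1+q/2)\|u_0\|^2$.

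(iii) The Fourier coefficients of $g$ are at most $e^{-v\xi^2/2}\int g$ in modulus. For $|\xi|\le\Omega/2$, the multiplier $H$ is within $4^{-m}$ of one. This proves the first claim.

For the second, let $z$ be complex with $|z|\le\sqrt v/\ell$. If $|y|\le\ell\sqrt v/10$, then $|\gamma_v(y+z)/\gamma_v(y)-1|\le1/4$. The other values of $y$ contribute $O(Q^{-\infty})\int g$ to the mixtures $g(x+z)$ and $g(x)$. Thus $|g(x+z)-g(x)|\le g(x)/2$. Cauchy's estimates give
$$|(g^{\pm1})^{(j)}|\le L^jg^{\pm1}\quad(1\le j\le m),\qquad L=\frac{2m\ell}{\sqrt v}=\frac\Omega{8m}.$$

We now use a weighted energy estimate in the manner of Davies [10]. Let $u=g^{-1}e^{-t(-\partial^2)^m}f$. Then
$$\tfrac12\frac{\mathrm d}{\mathrm dt}\|u\|^2=-\big\langle g^{-1}(gu)^{(m)},\,g\,(u/g)^{(m)}\big\rangle.$$
Write $\|u^{(m)}\|=\rho^m\|u\|$. Hölder's inequality for Fourier series gives $\|u^{(j)}\|\le\rho^j\|u\|$ for $j\le m$. By Leibniz's rule, each entry of the inner product differs from $u^{(m)}$ by at most $((\rho+L)^m-\rho^m)\|u\|$ in norm. Therefore
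$$\tfrac12\frac{\mathrm d}{\mathrm dt}\|u\|^2\le\big((\rho+L)^{2m}-2\rho^{2m}\big)\|u\|^2.$$
The bracket is negative if $\rho\ge3mL$, since $e^{2/3}<2$. Otherwise it is at most $(4mL)^{2m}=4^{-m}\Omega^{2m}$. Integrating up to $t=\Omega^{-2m}$ completes the proof. ∎

## B A bound for sums of dependent variables

We use the geometric Brascamp–Lieb inequality of Ball and Barthe [5]. Suppose that orthogonal projections $P_i$ onto subspaces $V_i\subseteq\mathbb R^n$ satisfy $\sum_i\lambda_iP_i=I$, with $\lambda_i>0$. Then, for non-negative integrable functions $F_i$ on $V_i$,
$$\int_{\mathbb R^n}\prod_iF_i(P_iy)^{\lambda_i}\,dy\le\prod_i\Big(\int_{V_i}F_i\Big)^{\lambda_i}.\tag{9}$$

**Proposition B.1.** *Let $Z$ have density $f$ on $\mathbb R^n$. Suppose that, almost everywhere on a Borel set $B$ and for $j=1,\dots,n$,*
$$f(z)\le R_j(z)f_j(z_{\le j})g_j(z_{>j}),\qquad f(z)\le L\,\tilde f_{j-1}(z_{<j})\tilde g_j(z_{>j}).$$
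*Here $f_j,g_j,\tilde f_j,\tilde g_j$ are sub-probability densities, and $\prod_jR_j^{1/n}\le R$ on $B$. Then, for $\delta>0$ and $0<\theta<1$,*
$$\mathbb P\Big(Z\in B,\ \Big|\sum_jZ_j\Big|<\delta\Big)\le R^{1-\theta}(2\delta L)^\theta\,n^{-\theta(1-\theta)/2}.$$

*Proof.* Take the geometric mean of the bounds, with weight $(1-\theta)/n$ on each of the first kind and $\theta/n$ on each of the second. By Hölder's inequality, $F_j=f_j^{1-\theta}\tilde f_j^\theta$ and $F_j'=g_j^{1-\theta}\tilde g_j^\theta$ have integrals at most one. It therefore suffices to prove
$$\int\mathbf 1\Big(\Big|\sum_jz_j\Big|<\delta\Big)f_n(z)^{(1-\theta)/n}\prod_{j<n}\big[F_j(z_{\le j})F_j'(z_{>j})\big]^{1/n}dz\le(2\delta)^\theta n^{-\theta(1-\theta)/2}.\tag{10}$$
We find coordinates in which (9) applies.

*The projections.* Put $a_j=(n-j)/n$, $a_j'=a_j+\theta/n$ and $\pi_k^\pm=\prod_{l=1}^k(1\pm\theta/l)$. Comparing residues shows that
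$$1-\theta\sum_j\frac{u_j^2}{x-a_j}=\prod_j\frac{x-a_j'}{x-a_j},\qquad\text{where }u_j=\Big(\frac{\pi_{j-1}^+\pi_{n-j}^-}n\Big)^{1/2}.\tag{11}$$
Let $A=\operatorname{diag}(a_j)$. By (11), the matrix $A'=A+\theta uu^{\mathsf T}$ has eigenvalues $a_j'$, and comparing traces gives $|u|=1$. Its unit eigenvectors $e_j'$ are multiples of $(A-a_j')^{-1}u$.

Let $V_j$ be the span of the coordinate vectors $e_1,\dots,e_j$, and let $V_j'$ be the span of $e_{j+1}',\dots,e_n'$. The identity $I=A+\theta uu^{\mathsf T}+(I-A')$ then reads
$$I=\frac1n\sum_{j=1}^{n-1}\big(P_{V_j}+P_{V_j'}\big)+\theta uu^{\mathsf T}+\frac{1-\theta}nI.\tag{12}$$

*The coordinates.* Put $\rho_j(x)=\prod_{i>j}(x-a_i)/(x-a_i')$ and $w_j=(\rho_j-\rho_{j-1})(A)u$. Since $\rho_n=1$ and $\rho_0(A)=0$, we have $\sum_jw_j=u$. Moreover,
$$\rho_j(x)-\rho_{j-1}(x)=-\frac\theta n\,\frac{\rho_j(x)}{x-a_j'}.$$
The zeros of this function show that $w_j\in V_j$. Its partial fractions show that $w_j\in V_{j-1}'$.

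Set $z_j=\langle y,w_j\rangle$. Then $\sum_jz_j=\langle y,u\rangle$. The vectors $z_{\le j}$ and $z_{>j}$ are triangular linear functions of $P_{V_j}y$ and $P_{V_j'}y$, respectively. Their diagonal entries have moduli $d_i=|\langle w_i,e_i\rangle|$ and $d_i'=|\langle w_i,e_i'\rangle|$.

We have $\rho_j(a_j)=1/\pi_{n-j}^-$ and $\rho_j(a_j')=\pi_{n-j}^+$. Differentiating (11) at $a_j'$ gives $|(A-a_j')^{-1}u|^2=n/(\theta^2\pi_{n-j}^+\pi_{j-1}^-)$. Hence
$$d_j^2=\frac{\pi_{j-1}^+}{n\pi_{n-j}^-},\qquad d_j'=d_{n+1-j}.$$

*The constant.* Change variables from $z$ to $y$ in (10), and apply (9) with (12). Collecting the Jacobians bounds the integral by $(2\delta)^\theta\Gamma$, where
$$\Gamma=\prod_jd_j^{\,j/n}(d_j')^{-(j-\theta)/n}=\prod_jd_j^{(2j-n-1+\theta)/n}.$$
Substituting for $d_j$ and exchanging the order of summation gives
$$2\log\Gamma=-\theta\log n+\sum_{k=1}^{n-1}\frac{n-k}n\,\psi_k(\theta),$$
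where
$$\psi_k(\theta)=(k+\theta)\log\Big(1+\frac\theta k\Big)+(k-\theta)\log\Big(1-\frac\theta k\Big)=\sum_{l\ge1}\frac{\theta^{2l}}{l(2l-1)k^{2l-1}}.$$
The series shows that $\psi_k(\theta)\le\theta^2\psi_k(1)$. Also, $\psi_k(1)$ is the second difference of $x\log x$ at $k$, so $\sum_{k<n}(n-k)\psi_k(1)=n\log n$. Thus $2\log\Gamma\le-\theta(1-\theta)\log n$, which proves (10). ∎
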